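# The Exact Exponent of Reinforcement Learning with Linear Optimal Action Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearity of the optimal action-value function $Q^*$ is the most basic assumption in reinforcement learning (RL) with function approximation. It does not guarantee polynomial sample complexity, and for stochastic transitions the published upper and lower bounds are far apart even in the exponent. In this paper, we determine this exponent. Let $d$ be the feature dimension, $H$ the horizon and $A$ the number of actions. We first design an online algorithm that finds an $\epsilon$-optimal policy from $\mathrm{poly}(d,H,1/\epsilon)\cdot\exp\big(\sqrt{2H\log A\log d}\big)$ episodes. We then prove that the exponent is optimal, including the constant $\sqrt2$, even for learners with a generative model. For any fixed $A\ge2$, this holds whenever $\log d\ll H= d^{o(1)}$. In the same regime, we show that if $Q^*$ is linear only up to an error $d^{-\alpha}$ with $2\alpha\notin\mathbb Z$, the sample complexity is $A^{(1+o(1))H/\lceil2\alpha\rceil}$.

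## 1 Introduction

RL in large state spaces relies on features that generalize across states. A natural requirement on such features is that they represent $Q^*$ linearly. In bandit problems, this requirement already gives sample complexity polynomial in the dimension. It also suffices for multi-step problems with deterministic rewards and transitions (Wen and Van Roy, 2013).

In general it does not suffice. Weisz et al. (2021a) proved an exponential lower bound using exponentially many actions. Weisz et al. (2022) proved a lower bound of $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ using polynomially many actions, and left open the case of a fixed number of actions with stochastic transitions.

On the algorithmic side, two classical methods apply. Importance sampling over linear policies costs about $A^H$ episodes (Kearns et al., 1999). Least-squares value iteration with a generative model costs about $d^H$ samples (Weisz et al., 2021a). An $\exp(\tilde O(\sqrt H))$ upper bound is known for deterministic transitions (Kane et al., 2023). These results do not tell us how much linearity is worth in a stochastic environment, or whether a simulator is needed to benefit from it.

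In this paper, we answer both questions at the level of the exponent. Our algorithm, **B**lockwise **P**olicy **E**xtrapolation (BPE), cuts the horizon into blocks. It uses importance sampling within a block. At the end of a block, it selects a few informative partial policies, explores only from those, and predicts the values of all the others. Each prediction multiplies errors by $\sqrt d$, so later blocks need more accurate estimates and must be shorter. We then construct MDPs that force every learner into the same trade-off. Our contributions are the following.

- We prove that BPE learns every MDP with linear $Q^*$ from $\mathrm{poly}(d,H,1/\epsilon)\cdot\exp\big(\sqrt{2H\log A\log d}\big)$ episodes. It needs no resets, sub-optimality gap or coverage condition.
- We prove a lower bound for the generative model whose exponent matches up to a factor $1+o(1)$ in the regime of Definition 3.3. We also determine the exponent up to a constant factor for every $A$, provided that $H$ is large and $H^8\le d\le A^H$.
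- We determine the exponent for misspecification $d^{-\alpha}$ with $2\alpha\notin\mathbb Z$. It is $H\log A/\lceil2\alpha\rceil$, so it drops each time the features become $\sqrt d$ times more accurate and is constant in between.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. The indicator function is $\mathbb 1\{\cdot\}$. Logarithms are natural unless a base is shown, and $\tilde O(\cdot)$ hides logarithmic factors. $\mathrm{Ber}(p)$ denotes a Bernoulli variable with mean $p$.

## 2 Related Work

**Lower Bounds for Linear $Q^*$.** Du et al. (2020) showed that misspecification of order $\sqrt{H/d}$ forces $\Omega(2^H)$ samples. Weisz et al. (2021a) obtained hardness without misspecification, by combining nearly orthogonal features with geometrically decaying values. Wang et al. (2021) extended this to online RL with a constant gap. Weisz et al. (2022) reduced the number of actions by dividing an episode into phases, in each of which the agent enters a guess for a hidden vector.

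Our construction uses near-orthogonality, decay and phases from these works. It adds two ingredients. A randomized two-action step shrinks the signal by almost $\sqrt d$, and independent secrets allow the phases to have different lengths.

**Algorithms for Linear $Q^*$.** Polynomial sample complexity is known under further assumptions. Examples include a linear $V^*$ in addition to a linear $Q^*$ (Du et al., 2021), and a gap together with the ability to revisit states (Li et al., 2021). With a simulator, TensorPlan (Weisz et al., 2021b, 2022) handles deterministic transitions and a fixed number of actions.

The result closest to our upper bound is the deterministic-transition algorithm of Kane et al. (2023). The idea of searching within blocks and extrapolating between them is due to that work. We treat stochastic transitions without a simulator and find the optimal block lengths.

**Experimental Design in RL.** Lattimore et al. (2020) showed that extrapolation from an optimal design amplifies errors by at most $\sqrt d$. Selecting policies whose expected features span those of other policies is an established exploration technique (Golowich et al., 2022; Mhammedi et al., 2023). BPE combines these tools with the reuse of random trajectories from Kearns et al. (1999).

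## 3 Preliminaries

We consider an episodic MDP with a finite state space of arbitrary size, action set $[A]$ and horizon $H$. The initial state is drawn from a fixed distribution. At step $h$, taking action $a_h$ in state $s_h$ produces a random reward $r_h\ge0$ and a random next state. The rewards sum to at most $1$ along every trajectory.

We write $V^\pi$ for the expected total reward of a policy $\pi$, $V^*$ for its maximum, and $Q_h^*$ for the optimal action-value function at step $h$. A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$. Throughout, $d,H,A\ge2$ and $B\ge 1$.

**Assumption 3.1.** There are features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h(s,a)\|_2\le1$ and unknown vectors $\theta_h^*$ with $\|\theta_h^*\|_2\le B$ such that
$$|Q_h^*(s,a)-\langle\phi_h(s,a),\theta_h^*\rangle|\le\zeta\qquad\text{for all }h,s,a .$$
The case $\zeta=0$ is exact linearity.

We consider two forms of access. An *online* learner plays episodes and sees the features of all actions at the states it visits. Each episode counts as $H$ samples. A learner with a *generative model* knows the state space, the initial distribution and all features. Each of its samples is a reward and next state drawn at a triple $(h,s,a)$ of its choice.

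**Definition 3.2 (Minimax sample complexity).** $N_{\rm on}(\zeta)$ is the smallest sample budget with which some online learner returns a $0.01$-optimal policy with probability at least $0.99$, on every MDP that satisfies Assumption 3.1 with $B=\sqrt d$. We define $N_{\rm gen}(\zeta)$ in the same way for the generative model.

Both quantities depend on $(d,H,A)$, and $N_{\rm gen}(\zeta)\le N_{\rm on}(\zeta)$. We compare their logarithms with
$$E=\min\Big\{H\log A,\ \ H\log d,\ \ \sqrt{2H\log A\log d}\Big\}.$$

**Definition 3.3 (Regular sequence).** A sequence of triples $(d,H,A)$ is *regular* if
$$\log H=o(\log d),\qquad \log d=o(H\log A),\qquad \log A=o(H\log d).$$

**Remark 3.4.** The last two conditions say that the third term of $E$ is much smaller than the other two. They imply that $H\to\infty$, $E/\log d\to\infty$ and $E/\log A\to\infty$. For fixed $A$, regularity means $\log d\ll H=d^{o(1)}$.

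## 4 Algorithm

BPE is presented in Algorithm 1. Its input includes a *schedule*, which is a list of nonnegative integers $\ell_1,\dots,\ell_m$ with $\sum_{j}(\ell_j+1)=H+1$. We put $h_0=0$ and $h_j=h_{j-1}+\ell_j+1$. Block $j$ consists of steps $h_{j-1}+1,\dots,h_j$. The last step $h_m=H+1$ is a dummy step, at which the features, the parameter and $Q^*$ are all zero.

Given $\epsilon,\delta\in(0,1/2)$, we set
$$\epsilon_j=\frac{\epsilon}{9m^2d^{j/2}}\quad(0\le j\le m),\qquad \eta=\frac{\epsilon_m}{4H}.$$
Let $\Theta$ be an $\eta$-net of the ball of radius $B$ in $\mathbb R^d$, with $|\Theta|\le(1+2B/\eta)^d$. The batch sizes are
$$K_j=\big\lceil 11A^{\ell_j}\iota/\epsilon_j^2\big\rceil,\qquad\text{where }\ \iota=\log\big(2m^2d^2|\Theta|^{H+1}/\delta\big).$$

> **Algorithm 1: Blockwise Policy Extrapolation (BPE)**
>
> 1. Let $\pi^{(0)}$ be the empty prefix.
> 2. For $i=1,\dots,m$:
>    1. Set $\mathcal C_{i-1}=\{\pi^{(i-1)}\}$.
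>    2. For $j=i,\dots,m$:
>       - For each $\pi\in\mathcal C_{j-1}$, play $K_j$ fresh episodes that follow $\pi$ and then take uniformly random actions.
>       - Let $\mathcal X_j$ be the set of all children of members of $\mathcal C_{j-1}$. Compute $\hat R$ and $\hat\psi$ on $\mathcal X_j$ by (4.1).
>       - If $j<m$, select a core set $\mathcal C_j\subseteq\mathcal X_j$ satisfying (4.2).
>    3. Set $\hat U=\hat R$ on $\mathcal X_m$. For $j=m-1,\dots,i$, compute $\hat U$ on $\mathcal X_j$ by (4.3).
>    4. Choose $\pi^{(i)}\in\arg\max_{\pi\in\mathcal X_i}\hat U(\pi)$.
> 3. Return $\pi^{(m)}$.

We now explain its components.

**Policy Prefixes.** A *prefix* of level $j$ is a sequence $\pi=(\theta_1,\dots,\theta_{h_j})\in\Theta^{h_j}$. At step $h\le h_j$ it plays $\pi_h(s)=\arg\max_a\langle\phi_h(s,a),\theta_h\rangle$, with ties broken by index. Its *children* are the prefixes of level $j+1$ that extend it.

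Let $U(\pi)$ be the value of following $\pi$ and acting optimally afterwards. Then $U(\emptyset)=V^*$, and for $j\ge1$,
$$U(\pi)=\mathbb E_\pi\Big[\sum_{h<h_j}r_h+Q^*_{h_j}(s_{h_j},a_{h_j})\Big].$$
At level $m$ we have $U(\pi)=V^\pi$.

**Importance Sampling within a Block.** One batch of episodes for $\pi\in\mathcal C_{j-1}$ serves all of its children. For a child $\pi'$, we give each episode the weight
$$W=A^{\ell_j}\prod_{h_{j-1}<h<h_j}\mathbb 1\{a_h=\pi'_h(s_h)\}.$$
Writing $\widehat{\mathbb E}$ for the average over the batch, we define
$$\hat R(\pi')=\widehat{\mathbb E}\Big[W\sum_{h<h_j}r_h\Big],\qquad \hat\psi(\pi')=\widehat{\mathbb E}\Big[W\,\phi_{h_j}\big(s_{h_j},\pi'_{h_j}(s_{h_j})\big)\Big].\tag{4.1}$$
The last action of the block needs no weight, because its feature is visible without playing it.

**Selection of Informative Prefixes.** By Lemma C.1, there is a set $\mathcal C_j\subseteq\mathcal X_j$ of size at most $d^2$ such that every $\pi'\in\mathcal X_j$ has a representation
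$$\hat\psi(\pi')=\sum_{\pi\in\mathcal C_j}\omega_\pi(\pi')\hat\psi(\pi),\qquad \sum_{\pi\in\mathcal C_j}|\omega_\pi(\pi')|\le\sqrt d.\tag{4.2}$$
Only the members of $\mathcal C_j$ are explored further.

**Extrapolation between Blocks.** Each $\pi\in\mathcal C_j$ receives the label $Y(\pi)$, defined as the maximum of $\hat U$ over its children. The value of any $\pi'\in\mathcal X_j$ is then predicted by
$$\hat U(\pi')=\hat R(\pi')+\sum_{\pi\in\mathcal C_j}\omega_\pi(\pi')\big(Y(\pi)-\hat R(\pi)\big).\tag{4.3}$$
The chosen prefix $\pi^{(i)}$ need not belong to a core set. For this reason, the algorithm commits to one block at a time and repeats the exploration from there.

## 5 Theoretical Analysis

We begin with the guarantee for BPE. All proofs are in the appendices.

**Theorem 5.1.** Suppose that Assumption 3.1 holds with $\zeta\le\epsilon/(36m^2Hd^{(m-1)/2})$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy. The number of episodes it plays is
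$$O\Big(\frac{d^4H^8}{\epsilon^2}\log\frac{dHB}{\epsilon\delta}\Big)\cdot\max_{j\in[m]}A^{\ell_j}d^{\,j-1}.$$
For every $(d,H,A)$, there is a schedule for which the maximum is at most $e^E$.

The next theorem shows that this exponent cannot be improved.

**Theorem 5.2.** (i) Along every regular sequence,
$$\log N_{\rm gen}(0)=(1+o(1))\sqrt{2H\log A\log d},$$
and the same holds for $\log N_{\rm on}(0)$.

(ii) There is an absolute constant $H_0$ such that, for all $H\ge H_0$, $d\ge H^8$ and $A\ge2$,
$$E/50\ \le\ \log N_{\rm gen}(0)\ \le\ \log N_{\rm on}(0)\ \le\ E+O(\log d).$$

**Remark 5.3.** Part (i) shows that a generative model does not change the leading term of the exponent. Part (ii) locates the polynomial regime: for fixed $A$ and $H\le d^{1/8}$, the sample complexity is polynomial in $d$ if and only if $H=O(\log d)$.

**Remark 5.4.** Taking $A=2$ and $d=H^8$ in part (ii) gives sample complexity $\exp\big(\Theta(\sqrt{H\log H})\big)$. In particular, the case left open by Weisz et al. (2022) admits no planner that is polynomial in $d$, $H$ and $B$. Remark B.1 transfers the lower bound to their protocol.

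Under misspecification, the number of extrapolation steps is limited, and the answer takes a different form.

**Theorem 5.5.** Fix $\alpha>0$ with $2\alpha\notin\mathbb Z$. Along every regular sequence,
$$\log N_{\rm gen}(d^{-\alpha})=(1+o(1))\,\frac{H\log A}{\lceil2\alpha\rceil},$$
and the same holds for $\log N_{\rm on}(d^{-\alpha})$.

**Remark 5.6.** For $\alpha<1/2$, the complexity is $A^{(1+o(1))H}$, which is the phenomenon found by Du et al. (2020). Theorem 5.5 describes what happens for more accurate features. The complexity is about $A^{H/2}$ for $1/2<\alpha<1$, about $A^{H/3}$ for $1<\alpha<3/2$, and so on.

## 6 Hard Instances

In this section, we construct the MDPs behind the lower bounds. An episode has $m$ phases. In phase $j$, the agent spells a guess for a secret word of length $L_j$. A correct guess shifts the mean of a noisy reward by at most $c_j$. After a wrong guess, $Q^*$ still depends on the secrets, as linearity requires. This dependence is passed on to the next phase at the much smaller scale $c_{j+1}$.

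**Parameters.** We fix a target exponent $x\ge2$, an even integer $q\ge2$, and positive integers $n$ and $L_1,\dots,L_m$. We put
$$\gamma=\sqrt{8x/n},\qquad \kappa=2q\gamma^{q-1},\qquad \rho=6x\gamma^q+3\kappa,$$
and we require
$$\rho\le\tfrac1{16},\qquad d\ge4Hn^{q+1},\qquad \sum_{j=1}^m(L_j+1)<H,\qquad \max_jA^{L_j}\le e^{2x}.\tag{6.1}$$
The first requirement implies $\gamma<1$, and hence $n>8x$. The signal scales, noise scales and baseline values are
$$c_j=\frac{\rho^{j-1}}{16},\qquad \mu_j=2^{-j-1},\qquad M_j=\frac14+\sum_{i=j}^m\frac{\mu_i}2 .$$
In particular, $M_{m+1}=1/4$ and $\sum_{j\ge2}c_j\le c_1/15$.

**Words and Fingerprints.** We encode each letter of $[A]$ by $\lceil\log_2A\rceil$ bits. For words $u,u'$ of equal length, $D(u,u')$ is the Hamming distance between their encodings. By (6.1), a word of length $L_j$ has $k_j\le 2L_j\log_2A\le6x$ bits.

Lemma C.2 assigns a fingerprint $v_u\in\{\pm1\}^n$ to every word of length at most $\max_jL_j$. For words of equal length, the overlap $p(u,u')=\langle v_u,v_{u'}\rangle/n$ satisfies
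$$p(u,u)=1,\qquad |p(u,u')|\le\gamma\ \text{ if }u\ne u',\qquad p(ua,u'a)=p(u,u').\tag{6.2}$$
Lemma C.3 gives a finitely supported distribution $\nu$ on $\{\pm1\}\times[0,1]$ such that
$$z^q=\kappa\,\mathbb E_{(\sigma,t)\sim\nu}[\sigma z-t]_+\qquad\text{for all }z\in n^{-1}\mathbb Z\text{ with }|z|\le\gamma.\tag{6.3}$$
This identity is what shrinks the signal. After a wrong guess, it replaces $p^q$ by a choice between two affine functions of $p$, whose slopes are at most $\kappa$ in absolute value.

**Secrets and Literals.** An instance is indexed by $w=(w^1,\dots,w^m)$ with $w^j\in[A]^{L_j}$. A *literal* is one of the following $\{0,1\}$-valued functions of $w$:

- the constant $0$ or the constant $1$;
- the indicator that a given bit of some $w^j$ has a given value;
- the indicator that a given coordinate of some $v_{w^j}$ has a given sign.

The number of literals is at most $2+2m(6x+n)\le2Hn$, because $n>8x$ and $2m<H$. A state records the name of a literal $y$, and not its value. In formulas, $y$ stands for $y(w)$.

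**States and Values.** There are three kinds of states, each carrying a real offset $\beta$. We define a function $Q_w$ on them, which will turn out to equal $Q^*$.

A *spelling state* is a tuple $(j,\beta,y,u)$ with $j\in[m]$ and $|u|<L_j$. For a word $u$ of length $i\le L_j$, let
$$F(j,\beta,y,u)=M_j+\beta+c_j\Big(y\,p(u,w^j_{\le i})^q-\gamma^qD(u,w^j_{\le i})\Big),$$
where $w^j_{\le i}$ consists of the first $i$ letters of $w^j$. At a spelling state, action $a$ has value $Q_w=F(j,\beta,y,ua)$.

An *option state* is a tuple $(j,\beta,y,u,\sigma,t)$ with $|u|=L_j$. Here action $a$ has value
$$Q_w=M_{j+1}+\beta-c_j\gamma^qD(u,w^j)+\mathbb 1\{a=1\}\,c_j\kappa\big(\sigma p(u,w^j)-t-1+y\big).\tag{6.4}$$

A *final state* is a tuple $(m+1,\beta,y,\emptyset)$. Here every action has value $Q_w=M_{m+1}+\beta+c_{m+1}y$.

**Transitions.** The initial state is $(1,0,1,\emptyset)$. From a spelling state, action $a$ appends $a$ to $u$. If this completes the word, a pair $(\sigma,t)\sim\nu$ is drawn and the process enters the corresponding option state.

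To define the transition from an option state, we expand (6.4) in literals, using
$$-D(u,w^j)=-k_j+\sum_{l=1}^{k_j}\mathbb 1\{u\text{ and }w^j\text{ agree in bit }l\},$$
$$\sigma p(u,w^j)-t-1+y=-(2+t)+y+\frac2n\sum_{l=1}^n\mathbb 1\{v_{w^j}(l)=\sigma v_u(l)\}.$$
The literals have nonnegative coefficients, with sum at most $c_j(\gamma^qk_j+3\kappa)\le c_{j+1}$. The added constant lies in $[-c_{j+1},0]$. We give the remaining weight to the literal $0$ and obtain
$$Q_w=M_{j+1}+\beta'+c_{j+1}\,\mathbb E_{y'\sim P}[y'],\qquad \beta'\in[\beta-c_{j+1},\beta].\tag{6.5}$$
The number $\beta'$ and the distribution $P$ over literals depend on the state and the action, but not on $w$. The next state is $(j+1,\beta',y',\emptyset)$ with $y'\sim P$.

After a final state, the episode is padded to length $H$ with zero rewards and zero features. The state space is the finite set of reachable states. The states and the transitions are the same for all $w$.

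**Rewards.** The action that completes a word $u$ in phase $j$ has reward
$$\mu_j\,\mathrm{Ber}\Big(\frac12+\frac{\Delta}{\mu_j}\Big),\qquad \Delta=\mathbb 1\{u=w^j\}\;c_j\,y\,\big(1-\kappa\,\mathbb E_\nu[\sigma-t]_+\big)\in[0,c_j].\tag{6.6}$$
A final state has reward
$$\tfrac12\,\mathrm{Ber}\big(\tfrac12+2\beta+2c_{m+1}y\big).\tag{6.7}$$
All other rewards are zero. We call this MDP $\mathcal M_w$. We obtain $\mathcal M'_w$ from it by deleting the term $2c_{m+1}y$ in (6.7).

## 7 Conclusion and Future Work

We determined the exponent of the minimax sample complexity of RL with linear $Q^*$ along regular sequences. It is $\sqrt{2H\log A\log d}$ under exact linearity, and $H\log A/\lceil2\alpha\rceil$ under misspecification $d^{-\alpha}$ with $2\alpha\notin\mathbb Z$. In both cases, online access and a generative model have the same exponent.

Several questions remain. When $d$ is a fixed power of $H$, we know the exponent only up to a constant factor, and we have established this only for $d\ge H^8$. In addition, our results concern samples alone. BPE enumerates a net of policies, and we do not know whether its running time can be brought down to its sample complexity.

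## A Proof of Theorems in Section 5

We first state the lemmas that we need. Lemmas A.1–A.3 are under the assumptions of Theorem 5.1, whose condition on $\zeta$ reads $\zeta\le\epsilon_{m-1}/(4H)$. The first lemma is an approximate Bellman equation for prefixes.

**Lemma A.1.** For every prefix $\pi$ of level less than $m$,
$$U(\pi)-\epsilon_{m-1}\ \le\ \max_{\pi'\text{ child of }\pi}U(\pi')\ \le\ U(\pi).$$

For $\pi\in\mathcal X_j$, we define $\tilde U(\pi)=\hat R(\pi)+\langle\hat\psi(\pi),\theta^*_{h_j}\rangle$. This quantity is used only in the analysis.

**Lemma A.2.** With probability at least $1-\delta$, the following holds in every iteration $i$ and for every $j\ge i$. All $\pi\in\mathcal X_j$ satisfy $|\tilde U(\pi)-U(\pi)|\le\frac54\epsilon_j$.

We call this event $\mathcal E$. The next lemma controls the accumulated extrapolation error.

**Lemma A.3.** On $\mathcal E$, in every iteration $i$, all $\pi\in\mathcal X_i$ satisfy $|\hat U(\pi)-U(\pi)|\le4m\epsilon_0$.

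The last two lemmas concern the instances of Section 6.

**Lemma A.4.** Under (6.1), $\mathcal M_w$ and $\mathcal M_w'$ are valid MDPs with total reward in $[0,1]$. There is one feature map, independent of $w$, for which they satisfy Assumption 3.1 with $B=\sqrt d$. The misspecification is $0$ for $\mathcal M_w$ and at most $c_{m+1}$ for $\mathcal M'_w$. The optimal value is $M_1+c_1$ in $\mathcal M_w$, and at least $M_1+c_1-c_{m+1}$ in $\mathcal M'_w$.

**Lemma A.5.** Suppose that (6.1) holds and that
$$A^{-L_j}(2\rho)^{2(j-1)}\le e^{-x}\qquad\text{for all }j\in[m].\tag{A.1}$$
(a) If $(2\rho)^{2m}\le e^{-x}$, then $N_{\rm gen}(0)>e^x$.

(b) If $\rho^m\le\zeta$, then $N_{\rm gen}(\zeta)>e^x$.

We can now prove the three theorems.

**Proof of Theorem 5.1.** In iteration $i$, the set $\mathcal X_i$ consists of all children of $\pi^{(i-1)}$. On $\mathcal E$, Lemmas A.1 and A.3 give
$$U(\pi^{(i)})\ge U(\pi^{(i-1)})-\epsilon_{m-1}-8m\epsilon_0\ge U(\pi^{(i-1)})-9m\epsilon_0 .$$
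Summing over $i$ yields $V^{\pi^{(m)}}\ge V^*-9m^2\epsilon_0=V^*-\epsilon$.

The algorithm collects at most $m^2d^2$ batches. Since $m\le H+1$, we have
$$\iota=O\Big(dH^2\log\frac{dHB}{\epsilon\delta}\Big),\qquad K_j=O\Big(\frac{H^4\iota}{\epsilon^2}A^{\ell_j}d^{\,j}\Big).$$
This gives the stated number of episodes.

It remains to choose the schedule. If $E=H\log A$, we take $m=1$ and $\ell_1=H$. If $E=H\log d$, we take $m=H+1$ and all $\ell_j=0$. Otherwise, for every $j\ge1$ with $(j-1)\log d\le E$, we take
$$\ell_j=\Big\lfloor\frac{E-(j-1)\log d}{\log A}\Big\rfloor .$$
Then $A^{\ell_j}d^{j-1}\le e^E$, and
$$\sum_j(\ell_j+1)>\frac1{\log A}\int_0^\infty[E-z\log d]_+\,dz=\frac{E^2}{2\log A\log d}=H.$$
We shorten or delete blocks at the end until the sum equals $H+1$. ∎

**Proof of Theorem 5.2.** Theorem 5.1 gives $\log N_{\rm on}(0)\le E+O(\log(dH))$. This proves the upper bound in (ii), and by Remark 3.4 it also proves the upper bound in (i).

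For the lower bounds, suppose that $x\ge\max\{2,\log A\}$ and that $(2\rho)^2\le e^{-g}$ for some $g>0$. We choose
$$m=\lceil x/g\rceil,\qquad L_j=\Big\lceil\frac{x-(j-1)g}{\log A}\Big\rceil .$$
Then $L_j\ge1$ and $A^{L_j}\le e^{2x}$. Both (A.1) and the condition of Lemma A.5(a) hold. Since $\sum_{j\le m}(x-(j-1)g)\le x+x^2/(2g)$, we also have
$$\sum_{j=1}^m(L_j+1)\le\frac{x^2}{2g\log A}+\frac x{\log A}+\frac{2x}g+2.\tag{A.2}$$
We always take $n=\lfloor(d/(4H))^{1/(q+1)}\rfloor$, so that $d\ge4Hn^{q+1}$. To conclude that $N_{\rm gen}(0)>e^x$, it therefore suffices to check that $\rho\le1/16$ and that the right-hand side of (A.2) is less than $H$.

*Part (i).* For fixed $q$, if $x\geq 2$ and both $H$ and $x$ are $d^{o(1)}$, then $\gamma^2=d^{-1/(q+1)+o(1)}$. Hence
$$(2\rho)^2=d^{-\frac{q-1}{q+1}+o(1)}.\tag{A.3}$$
Fix $\tau\in(0,1)$ and an even $q$ with $\frac{q-1}{q+1}>1-\tau$. Put $x=(1-\tau)E$ and $g=(1-\tau)\log d$.

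We have $x\le H\log d=d^{o(1)}$, so (A.3) applies. Eventually $(2\rho)^2\le e^{-g}$ and $\rho\le1/16$. By Remark 3.4, eventually $x\ge\max\{2,\log A\}$ and $E=\sqrt{2H\log A\log d}$. The right-hand side of (A.2) is then at most
$$(1-\tau)H+\sqrt{\frac{2H\log d}{\log A}}+2\sqrt{\frac{2H\log A}{\log d}}+2=(1-\tau+o(1))H,$$
where the equality follows from regularity. Thus $\log N_{\rm gen}(0)>(1-\tau)E$ eventually, for every $\tau$.

*Part (ii).* We take $q=2$, $x=E/50$ and $g=(\log d)/13$. For large $H_0$ we have $x\ge2$. Since $H\le d^{1/8}$, we have $x\le d^{1/8}\log d$ and $n\ge d^{7/24}/4$. Therefore
$$\rho=\frac{48x^2}n+12\sqrt{\frac{8x}n}=O\big(d^{-1/24}\log^2d\big).$$
For large $H_0$, this gives $(2\rho)^2\le e^{-g}$ and $\rho\le1/16$.

If $\log A\le x$, the three upper bounds in the definition of $E$ show that the right-hand side of (A.2) is at most
$$\frac{13H}{2500}+\frac H{50}+\frac{26H}{50}+2<H.$$
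If $\log A>x$, we use the construction with $A'=\lfloor e^x\rfloor$ actions and make the remaining actions copies of one of them. Now $x/2\le\log A'\le x$, so the right-hand side of (A.2) is at most $3x/g+4\le39H/50+4<H$. ∎

**Proof of Theorem 5.5.** Let $m=\lceil2\alpha\rceil$, so that $(m-1)/2<\alpha<m/2$.

For the upper bound, we use a schedule of $m$ blocks with $\ell_j\le\lceil H/m\rceil$. Since $\alpha>(m-1)/2$ and $H=d^{o(1)}$, the condition of Theorem 5.1 eventually holds for $\zeta=d^{-\alpha}$ and $\epsilon=0.01$. Hence
$$\log N_{\rm on}(d^{-\alpha})\le(H/m+1)\log A+O(m\log d)=(1+o(1))\frac{H\log A}m .$$

For the lower bound, we use $m$ phases of the common length $L=\lfloor(H-1)/m\rfloor-1$, and we put $x=L\log A$. By regularity, $x\to\infty$ and $x=o(H^2\log d)$, so $x=d^{o(1)}$. We choose $n$ as in the previous proof, and an even $q$ with $\frac m2\cdot\frac{q-1}{q+1}>\alpha$.

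By (A.3), eventually $\rho\le1/16$ and $\rho^m\le d^{-\alpha}$. The remaining conditions in (6.1) and (A.1) hold by the choice of $n$, $L$ and $x$. Lemma A.5(b) gives $\log N_{\rm gen}(d^{-\alpha})>x=(1-o(1))H\log A/m$. ∎

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

The upper bound holds because $U(\pi)$ is the value of the best continuation of $\pi$.

For the lower bound, at each step $h$ of the next block we choose $\theta_h\in\Theta$ within distance $\eta$ of $\theta_h^*$. Then $\langle\phi_h,\theta_h\rangle$ is uniformly within $\eta+\zeta$ of $Q^*_h$. Its greedy action therefore loses at most $2(\eta+\zeta)$ in $Q^*_h$ at every state. We replace the optimal action by this greedy action one step at a time. The total loss is at most $2H(\eta+\zeta)\le\epsilon_{m-1}$. ∎

### B.2 Proof of Lemma A.2

We condition on the history before the batch of some $\pi\in\mathcal C_{j-1}$, and fix a child $\pi'$. Then $\tilde U(\pi')$ is an average of $K_j$ independent copies of
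$$Z=W\Big(\sum_{h<h_j}r_h+\big\langle\phi_{h_j}(s_{h_j},\pi'_{h_j}(s_{h_j})),\theta^*_{h_j}\big\rangle\Big).$$
The weight $W$ is the likelihood ratio between $\pi'$ and the sampling policy, for the trajectory up to $s_{h_j}$. Hence $\mathbb EW=1$. For $j<m$, we obtain $|\mathbb EZ-U(\pi')|\le\zeta\le\epsilon_j/4$. For $j=m$, we obtain $\mathbb EZ=U(\pi')$.

The past reward plus $Q^*$ is a conditional expectation of a total reward, so it lies in $[0,1]$. Therefore $|Z|\le2W$, which gives $\mathbb EZ^2\le4A^{\ell_j}$ and $|Z-\mathbb EZ|\le4A^{\ell_j}$. By Lemma C.4 and $\epsilon_j\le1$,
$$\mathbb P\big(|\tilde U(\pi')-\mathbb EZ|>\epsilon_j\big)\le2\exp\Big(-\frac{K_j\epsilon_j^2}{11A^{\ell_j}}\Big)\le2e^{-\iota}.$$
There are at most $m^2d^2$ batches, each with at most $|\Theta|^{H+1}$ children. A union bound completes the proof. ∎

### B.3 Proof of Lemma A.3

Fix an iteration $i$, and let $e_j=\max_{\pi\in\mathcal X_j}|\hat U(\pi)-U(\pi)|$. At level $m$ we have $\hat U=\tilde U$, so $e_m\le\frac54\epsilon_m$.

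Now let $i\le j<m$. For $\pi\in\mathcal C_j$, all children of $\pi$ belong to $\mathcal X_{j+1}$. Lemmas A.1 and A.2 therefore give
$$|Y(\pi)-\tilde U(\pi)|\le e_{j+1}+\epsilon_{m-1}+\tfrac54\epsilon_j\le e_{j+1}+\tfrac94\epsilon_j .$$
For $\pi'\in\mathcal X_j$, we take the inner product of (4.2) with $\theta^*_{h_j}$ and compare with (4.3). This gives
$$\hat U(\pi')-\tilde U(\pi')=\sum_{\pi\in\mathcal C_j}\omega_\pi(\pi')\big(Y(\pi)-\tilde U(\pi)\big).$$
Consequently,
$$e_j\le\tfrac54\epsilon_j+\sqrt d\,\big(e_{j+1}+\tfrac94\epsilon_j\big)\le\sqrt d\,(e_{j+1}+4\epsilon_j).$$
Since $d^{j/2}\epsilon_j=\epsilon_0$, we obtain $d^{(j-1)/2}e_j\le d^{j/2}e_{j+1}+4\epsilon_0$. Also $d^{(m-1)/2}e_m\le4\epsilon_0$. Summing over $j$ gives $e_i\le d^{(i-1)/2}e_i\le4m\epsilon_0$. ∎

### B.4 Proof of Lemma A.4

*Validity.* By (6.5), every reachable offset satisfies $-c_1/15\le\beta\le0$. Moreover,
$$c_j/\mu_j=(2\rho)^{j-1}/4\le1/4.\tag{B.1}$$
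Hence all Bernoulli parameters in (6.6) and (6.7) lie in $[1/4,3/4]$. The total reward is at most $\sum_j\mu_j+1/2\le1$. By (6.1), the final state is reached by step $H$.

*Bellman equations.* We show that $Q_w$ satisfies the Bellman optimality equations of $\mathcal M_w$. We first claim that, whenever $|u|=i<L_j$,
$$\max_aF(j,\beta,y,ua)=F(j,\beta,y,u).\tag{B.2}$$
The true letter $a=w^j_{i+1}$ leaves $D$ unchanged, and by (6.2) it leaves $p$ unchanged. It therefore attains the right-hand side.

Any other letter increases $D$ by at least one and makes the overlap at most $\gamma$ in absolute value. In terms of the old values $p$ and $D$, the new bracket in $F$ is at most
$$\gamma^q-\gamma^q(D+1)=-\gamma^qD\le yp^q-\gamma^qD,$$
where the inequality holds because $q$ is even. This proves (B.2).

We now check the four kinds of actions.

1. *A spelling action that does not complete the word.* The reward is zero, and the equation is (B.2) at the next state.

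2. *An action that completes a word $u$.* Write $p=p(u,w^j)$ and $D=D(u,w^j)$. Since $\sigma p-t\le1$ and $y\in\{0,1\}$, we have $[\sigma p-t-1+y]_+=y[\sigma p-t]_+$. By (6.4), the expected maximum of $Q_w$ at the next state is
$$M_{j+1}+\beta-c_j\gamma^qD+c_j\,y\,\kappa\,\mathbb E_\nu[\sigma p-t]_+ .$$
The mean reward is $\mu_j/2+\Delta$. If $u\ne w^j$, then $\Delta=0$, and by (6.2) and (6.3) the last term of the display equals $c_jyp^q$. If $u=w^j$, then $p=1$, and the last term plus $\Delta$ equals $c_jy$. In both cases, the mean reward plus the display equals $F(j,\beta,y,u)$.

3. *An action at an option state.* The maximum of $Q_w$ at $(j+1,\beta',y',\emptyset)$ is $M_{j+1}+\beta'+c_{j+1}y'$. This follows from (B.2) for $j<m$ and from the definition for $j=m$. The equation is therefore (6.5).

4. *An action at a final state.* The mean of (6.7) equals $Q_w$.

Thus $Q^*=Q_w$ in $\mathcal M_w$, and $V^*=F(1,0,1,\emptyset)=M_1+c_1$.

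*Linearity.* Each step of the episode contains only one kind of state, with one value of $j$ and of $|u|$. The coordinates of $\theta^*_h$ include the values of all literals. At a step that produces a word of length $i$ in phase $j$, they also include the products
$$y\prod_{r=1}^qv_{w^j_{\le i}}(l_r),\qquad y\text{ a literal},\quad (l_1,\dots,l_q)\in[n]^q .$$
There are at most $2Hn(1+n^q)\le d$ coordinates, each in $[-1,1]$. We pad with zeros, so $\|\theta_h^*\|_2\le\sqrt d$.

Expanding the $q$-th power writes $y\,p(u,w^j_{\le i})^q$ as a combination of $n^q$ such products. Its coefficients are $\pm n^{-q}$ and depend only on $u$. All other terms of $Q_w$ are combinations of literals. We let $\phi_h(s,a)$ be the resulting coefficient vector. It does not depend on $w$, and its $\ell_1$-norm is at most $1/2+c_1+c_2<1$.

*The truncated instance.* The mean rewards of $\mathcal M'_w$ and $\mathcal M_w$ differ at only one step, and there by at most $c_{m+1}$. Their transitions agree. Hence their optimal values and optimal action values differ by at most $c_{m+1}$. ∎

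### B.5 Proof of Lemma A.5

We use the family $\mathcal M_w$ for (a) and the family $\mathcal M_w'$ for (b). In case (b), we have $c_{m+1}\le\rho^m\le\zeta$. By Lemma A.4, the instances belong to the required class in both cases.

Let $w$ be uniformly distributed, and consider a learner that draws at most $e^x$ samples. Let $\mathcal M_0$ be the MDP with the same states, features and transitions, in which $\Delta=0$ in (6.6) and the term $2c_{m+1}y$ is deleted in (6.7). It does not depend on $w$. We write $\mathbb P_0$ and $\mathbb P_w$ for the laws of the learner's transcript and output in $\mathcal M_0$ and in instance $w$.

*Information per sample.* For $z,z'\in[1/4,3/4]$, the Bernoulli divergence satisfies
$$\mathrm{kl}(z,z')\le\frac{(z-z')^2}{z'(1-z')}\le\frac{16}3(z-z')^2 .$$
Consider a sample that completes a word $u$ in phase $j$. Its law differs from that in $\mathcal M_0$ only if $u=w^j$, which has probability $A^{-L_j}$. By (B.1) and (A.1), its divergence averaged over $w$ is at most
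$$A^{-L_j}\cdot\frac{16}3\cdot\frac{(2\rho)^{2(j-1)}}{16}\le\frac{e^{-x}}3 .$$
A sample at a final state has divergence at most $\frac{16}3(2c_{m+1})^2=\rho^{2m}/12\le e^{-x}/3$ in case (a), and zero in case (b). All other samples have zero divergence.

Under $\mathbb P_0$, the sampled triples do not depend on $w$. The chain rule therefore gives $\mathbb E_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le1/3$. By the inequalities of Pinsker and Jensen,
$$\mathbb E_w\,\mathrm{TV}(\mathbb P_0,\mathbb P_w)\le\sqrt{1/6}.\tag{B.3}$$

*Value of the output.* For a policy $\pi$, let $f_\pi(u)$ be the probability that it spells $u$ in the first phase. This does not depend on $w$, because no informative reward is observed before the word is complete.

The expected total reward of $\pi$ is $M_1$, plus the expected shifts $\Delta$, plus the expected final offset $\beta\le0$. In case (a) there is also the term $c_{m+1}y$. The shift contributes at most $c_1f_\pi(w^1)$ in the first phase and at most $c_j$ in phase $j$. Comparing with the optimal values in Lemma A.4, we obtain in both cases
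$$V^*-V^\pi\ge c_1\big(1-f_\pi(w^1)\big)-\sum_{j=2}^{m+1}c_j\ge\frac1{16}\Big(\frac{14}{15}-f_\pi(w^1)\Big).\tag{B.4}$$

Under $\mathbb P_0$, the output $\hat\pi$ is independent of $w$, so the mean of $f_{\hat\pi}(w^1)$ is $A^{-L_1}\le e^{-x}\le e^{-2}$. By (B.3), its mean under $\mathbb P_w$, averaged over $w$, is at most $e^{-2}+\sqrt{1/6}<0.55$. By (B.4), the expected sub-optimality exceeds $0.023$ for some $w$.

A learner that satisfies Definition 3.2 has expected sub-optimality at most $0.02$ on every instance. It must therefore have a budget larger than $e^x$. ∎

**Remark B.1.** In the protocol of Weisz et al. (2022), the planner samples while the episode is being played, and its cost is measured in expectation. Suppose that it draws at most $e^x/10$ samples per episode in expectation. Stopping it after $e^x$ samples changes its behavior with probability at most $0.1$.

We apply (B.3) to the stopped planner, with the first spelled word as its output. The original planner then spells $w^1$ with average probability less than $0.65$, and by (B.4) it loses more than $0.01$ on some instance. Their model also uses a single parameter for all steps. Concatenating our parameters achieves this and multiplies the dimension by $H$.

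## C Auxiliary Lemmas

**Lemma C.1 (Kiefer and Wolfowitz, 1960; Lattimore et al., 2020).** Every nonempty finite family of vectors in $\mathbb R^d$ has a subfamily of size at most $d^2$ with the following property. Each vector of the family is a linear combination of the subfamily, with coefficients of $\ell_1$-norm at most $\sqrt d$.

*Proof.* The claim is trivial if all vectors are zero. Otherwise we work in their span. The Kiefer–Wolfowitz theorem gives a distribution $\xi$ on at most $d(d+1)/2$ members $\psi_i$ such that $G=\sum_i\xi_i\psi_i\psi_i^\top$ is invertible on the span and $\psi^\top G^{-1}\psi\le d$ for every member $\psi$.

Put $\omega_i=\xi_i\psi_i^\top G^{-1}\psi$. Then $\sum_i\omega_i\psi_i=\psi$. By the Cauchy–Schwarz inequality,
$$\sum_i|\omega_i|\le\Big(\sum_i\xi_i(\psi_i^\top G^{-1}\psi)^2\Big)^{1/2}=(\psi^\top G^{-1}\psi)^{1/2}\le\sqrt d.\qquad∎$$

**Lemma C.2.** If $A^L\le e^{2x}$ and $\gamma=\sqrt{8x/n}$, there are vectors $v_u\in\{\pm1\}^n$, indexed by the words of length at most $L$, that satisfy (6.2).

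*Proof.* This is the usual probabilistic construction of a small-bias space (Naor and Naor, 1993). We draw independent uniform signs $\xi_{i,a}(l)$ and put $v_u(l)=\prod_{i\le|u|}\xi_{i,u_i}(l)$. The first and third properties in (6.2) are immediate.

For distinct words of length $L$, the overlap is an average of $n$ independent uniform signs. By Hoeffding's inequality, it exceeds $\gamma$ in absolute value with probability at most $2e^{-4x}$. There are fewer than $e^{4x}/2$ unordered pairs, so some choice of signs works for all of them. Shorter words follow by appending a common suffix. ∎

**Lemma C.3.** Let $q\ge2$ be even, $\gamma\in(0,1)$ and $\kappa=2q\gamma^{q-1}$. There is a finitely supported distribution $\nu$ on $\{\pm1\}\times[0,1]$ that satisfies (6.3).

*Proof.* Let $\sigma$ be a uniform sign. Let $t$ be independent of it, with density $(q-1)t^{q-2}/\gamma^{q-1}$ on $[0,\gamma]$. For $|z|\le\gamma$,
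$$\kappa\,\mathbb E[\sigma z-t]_+=\int_0^{|z|}q(q-1)t^{q-2}(|z|-t)\,dt=z^q.$$
We now round $t$ at random to one of its two neighbors in $n^{-1}\mathbb Z$, preserving its conditional mean. For $z\in n^{-1}\mathbb Z$, the map $t\mapsto[\sigma z-t]_+$ is affine between neighboring grid points. The rounding therefore leaves the expectation unchanged. ∎

**Lemma C.4 (Bernstein's inequality).** Let $\bar Z$ be the average of $K$ independent copies of $Z$, where $\mathrm{Var}(Z)\le v$ and $|Z-\mathbb EZ|\le b$. For every $z>0$,
$$\mathbb P(|\bar Z-\mathbb EZ|>z)\le2\exp\Big(-\frac{Kz^2}{2v+2bz/3}\Big).$$
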